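# Recovering Convergent Cancer Progression from Two Cells per Tumor under Three Population Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—When a genotype can be reached through several orders of mutation, genotype frequencies may fail to reveal the order, even if they are known at all times. We show that a second cell from the same tumor supplies the missing information. Our data are the error-free genotypes of two cells from each tumor of a cohort governed by one irreversible Markov chain. Under neutral Moran turnover and exponentially distributed tumor ages, their joint law determines every such chain in closed form. With bounded rates, a fixed known turnover rate and $n$ genotypes of frequency $\Omega(1/n)$, the law of mutational trajectories is learned within $\varepsilon$ from $O(n^2/\varepsilon^2)$ tumors. In the worst case this order is needed even when complete trajectories are observed, while unrelated cells taken at freely chosen times can require $2^{\Omega(n)}$ samples. We also prove identifiability for neutral tumors of one unknown age, given a known and sufficiently fast growth law and an anti-transitive chain of bounded height and rates. Finally, we prove it under arbitrary genotype-dependent growth rates, if tumor sizes are recorded and the death rates and diagnosis hazard are known.

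**Index Terms**—Cancer Progression, Markov Processes, Convergent Evolution, Identifiability, Sample Complexity.

## 1 Introduction

A tumor is a population of related cells that accumulate mutations. Progression models aim to describe the order in which these mutations arrive. The order is rarely observed, and it becomes ambiguous as soon as different routes lead to the same genotype. Three kinds of data can be brought to the problem:

- *unrelated cells*, which measure genotype frequencies at one or more times;
- *complete trajectories*, which record every mutation of a lineage but are seldom available;
- *related cells*, taken from the same tumor at the same time.

Rossi, Gigante, Vitacolonna and Piazza [1] model progression by *Cancer Progression Markov Chains* (CPMCs) and treat a dataset as data of the first kind. They recover the jump chain from one snapshot of unknown age, provided that all genotypes appear and none has two predecessors. In the presence of such *convergences* they turn to a heuristic, called *Split*. Their Example 7 gives two chains with equal frequencies at all times, and one of their stated goals is to describe the information that is missing.

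In this paper we find that information in the correlation between two cells of one tumor. Their common ancestor is hidden, and so is the time at which it lived. However, irreversibility makes the transition matrix triangular, and this allows the correlation to be inverted. We carry out the inversion in three population models. In the first, a neutral Moran model with exponential ages, we also determine its statistical cost.

## Related work

Conjunctive Bayesian networks [2] and mutual hazard networks [3] use one genotype per patient, observed at an exponential time, and restrict the form of the rates; see [4] for a review. Gotovos et al. [5] show that additional independent events help to resolve ambiguities of order. Renz et al. [6] describe the set of unrestricted hypercube parameters compatible with cross-sectional data, which can have positive dimension. Estimation from frequencies at several times is classical [7]. TreeMHN [8] uses many cells per patient, but takes reconstructed mutation trees as input.

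The idea that fluctuations among related cells reveal mutation rates goes back to Luria and Delbrück [9]. The closest method to ours is kin correlation analysis [10], [11], which infers transition rates from cells whose pedigree has been recorded. We observe no pedigree. For general Markov models on trees, Chang [12] showed that pairs of leaves do not suffice, whereas triples do under nondegeneracy conditions.

Our algebraic tool comes from graphical models. Dettling et al. [13, Theorem 23] proved that a Lyapunov equation determines an acyclic drift matrix when the noise matrix is known. The uniqueness statement of Lemma 2 is theirs. We contribute the reduction of the progression problem to such equations, the statistical bounds, and the analysis at a fixed age, which needs a different argument.

## Results and Discussion

Throughout, we assume:

**(COH)** The tumors of a *cohort* evolve independently from normal cells, under the same chain. Two cells of each tumor are genotyped without error at one time.

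We add one of three population hypotheses, made precise below:

**(TURN)** Cells undergo neutral *turnover* at constant population size, and ages are exponential and unobserved.

**(GROW)** Tumors *grow* neutrally and have the same unknown age.

**(SEL)** Tumors grow under *selection* and are diagnosed at a size-dependent rate.

Under (TURN), pairs of cells determine the topology, all mutation rates and the turnover rate (Theorem 1). There is no exceptional set of parameters. One cell per tumor, in contrast, leaves *Split* entirely free (Proposition 1).

The inversion is stable. If the turnover rate is known, its conditioning in frequency-weighted norms depends only on that rate and the largest exit rate (Theorem 2). On a family of CPMCs with $2d+1$ genotypes, Theorem 3 gives the following sample sizes for a small error $\varepsilon$.

| Data | Samples |
|---|---|
| Complete trajectories | $\Omega(d^2/\varepsilon^2)$ are necessary |
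| Two cells of an undated tumor | $O(d^2/\varepsilon^2)$ suffice |
| Unrelated cells at chosen times | $2^d$ are necessary |

On this family, a second cell is therefore worth a complete time course, up to a factor that depends only on the turnover rate.

The other two hypotheses remove the exponential ages. Under (GROW), consider CPMCs of bounded height and rates, in tumors that have doubled $k$ times. For large $k$, an estimator that ignores the growth law has error $O(1/k)$, and knowing that law gives exact identifiability (Theorem 4). Under (SEL), two cells and the tumor size determine all mutation and growth rates, provided the death rates and the diagnosis hazard are known (Theorem 5).

These results concern cohorts or replicate cultures. They do not recover a chain from a single tumor, and they do not address sequencing errors.

## Methods

### Setting the Model and the Data

Let $\mathcal S$ be a set of $n\ge2$ genotypes, that is, sets of mutations, containing $\emptyset$. We order them by cardinality and then lexicographically, and write $u<v$ for this order. Distributions are row vectors, $e$ is the point mass at $\emptyset$, and $\Delta(x)$ is the diagonal matrix with diagonal $x$. We write $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_1$ for the sum of absolute entries, and $\|\cdot\|_\infty$ for the largest absolute row sum.

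**Definition 1 (Progression chain).** *A progression chain is a continuous-time generator $Q=(q_{uv})$ on $\mathcal S$ such that $q_{uv}>0$ only if $u\subsetneq v$, and every genotype is reachable from $\emptyset$. It is a CPMC if $q_{uv}>0$ exactly when $u\subsetneq v$ and no genotype of $\mathcal S$ lies strictly between them.*

The matrix $Q$ is upper triangular. Put $\lambda_u=-q_{uu}$, $P_t=e^{tQ}$ and $D_t=eP_t$. The jump chain sought in [1] is $jp(u,v)=q_{uv}/\lambda_u$. The *height* is the largest number of edges on a path. A discrete-time version is treated after Theorem 1.

Neutrality means that the genealogy is independent of the mutations. Suppose that a tumor has age $T$ and that the lineages of two sampled cells separate at time $\sigma\le T$. They share one trajectory until $\sigma$ and evolve independently afterwards.

**Definition 2 (Pair distribution).** *The pair distribution is the matrix*
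$$M=\mathbb E\big[P_{T-\sigma}^{\top}\,\Delta(D_\sigma)\,P_{T-\sigma}\big].\tag{1}$$
*Its marginal is $D=\mathbb E D_T$.*

Hypothesis (TURN) states that $T$ is exponential and that $T-\sigma=\min(R,T)$, where $R$ is an independent exponential variable of rate $\beta>0$. This is the genealogy of two distinct cells in an initially normal Moran population. We take the mean age as the unit of time, which does not affect the jump chain. Then
$$D=\int_0^\infty e^{-t}D_t\,dt>0,\qquad D(I-Q)=e.\tag{2}$$

**Proposition 1.** *Assume (TURN) and let $D$ come from a CPMC. Choose any positive weights $Split(u,v)$ on its edges, summing to one over the predecessors of each $v\ne\emptyset$. Then some CPMC with the same $D$ enters $v$ from $u$ with conditional probability $Split(u,v)$, given that it visits $v$ before time $T$.*

*Proof.* In decreasing order of $v$, set $\phi_{uv}=Split(u,v)\,(D_v+\sum_w\phi_{vw})$, and let $q_{uv}=\phi_{uv}/D_u$. The vector $D(I-Q)$ vanishes outside $\emptyset$ and has sum one, so (2) holds. The probability of crossing $(u,v)$ before $T$ is $D_uq_{uv}=\phi_{uv}$. □

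We measure error by $\mathrm{TV}(Q,Q')$, the total variation distance between the laws of a lineage's complete trajectory on $[0,T]$. It bounds the error in the probability of every statement about the order or timing of mutations.

**Lemma 1.** *Under (TURN), $\mathrm{TV}(Q,Q')\le\sum_{u\ne v}D_u|q_{uv}-q'_{uv}|$ for any generator $Q'$ on $\mathcal S$.*

*Proof.* Couple the chains so that, while they agree at $u$, they jump together to $v$ at rate $\min(q_{uv},q'_{uv})$. They separate at rate $\sum_{v\ne u}|q_{uv}-q'_{uv}|$. By (2), the expected time they spend together at $u$ before $T$ is at most $D_u$. □

### Basics on Triangular Lyapunov Equations

Let $\Phi$ keep the strictly upper part of a matrix, halve its diagonal, and set the rest to zero.

**Lemma 2.** *Let $\Sigma=U^\top U$ be the Cholesky factorization of a positive definite matrix, and let $C$ be symmetric. The equation $X^\top\Sigma+\Sigma X=C$ has exactly one upper triangular solution,*
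$$X=U^{-1}\,\Phi(U^{-\top}CU^{-1})\,U.\tag{3}$$
*If the eigenvalues of $\Sigma$ lie in $[a,b]$, then $\|X\|_F\le b^{1/2}a^{-3/2}\|C\|_F$.*

*Proof.* The matrix $Y=UXU^{-1}$ is upper triangular exactly when $X$ is. The equation reads $Y+Y^\top=U^{-\top}CU^{-1}$, which gives (3). The operator norms of $U$ and $U^{-1}$ are at most $b^{1/2}$ and $a^{-1/2}$, and $\Phi$ does not increase the Frobenius norm. □

### Properties of Pair Distributions

**Lemma 3.** *Assume (TURN) and $\lambda_u\le\Lambda$ for all $u$. Put $\kappa=\beta/(\beta+4\Lambda+2)$. Then*
$$Q^\top M+MQ=(1+\beta)M-\Delta(\beta D+e),\tag{4}$$
$$\kappa\,\Delta(D)\preceq M\preceq\Delta(D).\tag{5}$$
*Moreover, $Q$ has operator norm at most $2\Lambda+\frac12$ for the norm $|f|^2=\sum_uD_uf_u^2$.*

*Proof.* On $\{R<T\}$, the pair $(R,\sigma)$ has density $\beta e^{-(1+\beta)r}e^{-s}$. On $\{R\ge T\}$ we have $\sigma=0$, and $T$ has density $e^{-(1+\beta)r}$. Hence
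$$M=\int_0^\infty e^{-(1+\beta)r}\,P_r^\top\Delta(\beta D+e)P_r\,dr.\tag{6}$$
Integrating the derivative of the integrand gives (4).

By (2), $\sum_{u\ne v}D_uq_{uv}\le(1+\Lambda)D_v$. The Cauchy–Schwarz inequality then gives
$$\sum_uD_u\Big(\sum_{v\ne u}q_{uv}f_v\Big)^2\le\Lambda\sum_vf_v^2\sum_{u\ne v}D_uq_{uv}\le\Lambda(1+\Lambda)|f|^2.$$
Adding the diagonal part, the norm of $Q$ is at most $\Lambda+\sqrt{\Lambda(1+\Lambda)}\le2\Lambda+\frac12$.

Since $f=P_{-r}P_rf$, it follows that $|P_rf|^2\ge e^{-(4\Lambda+1)r}|f|^2$. Inserting this in (6) gives $f^\top Mf\ge\kappa|f|^2$. The upper bound in (5) is Cauchy–Schwarz for a joint law with both marginals equal to $D$. □

**Example 1.** Take the genotypes $\emptyset,A,B,ABC,ABD$. Both edges out of $\emptyset$ have rate $1/2$. For $|x|<1$, give $A\to ABC$ and $B\to ABD$ the rate $(1+x)/2$, and give the other two edges the rate $(1-x)/2$. No $D_t$ depends on $x$, as in [1, Example 7].

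Now let $f=\mathbf 1_A-\mathbf 1_B$ and $g=\mathbf 1_{ABC}-\mathbf 1_{ABD}$. Then $Qf=-f$ and $Qg=xf$, so (4) yields
$$f^\top Mg=\frac{\beta x}{4(\beta+2)(\beta+3)}.$$
A single correlation reveals the hidden parameter.

### The Inference Method

#### Constant Turnover

**Theorem 1.** *Under (TURN), the pair distribution of any progression chain determines $\mathcal S$, $\beta$ and $Q$. Explicitly,*
$$\beta=\frac{(2/D_\emptyset-1)M_{\emptyset\emptyset}-1}{D_\emptyset-M_{\emptyset\emptyset}},$$
*and $Q$ is given by (3) with $\Sigma=M$ and $C=(1+\beta)M-\Delta(\beta D+e)$.*

*Proof.* The set $\mathcal S$ is the support of $D$, and (2) gives $\lambda_\emptyset=1/D_\emptyset-1$. The first diagonal entry of (4) is
$$-2\lambda_\emptyset M_{\emptyset\emptyset}=(1+\beta)M_{\emptyset\emptyset}-\beta D_\emptyset-1.$$
We can solve for $\beta$ because $D_\emptyset-M_{\emptyset\emptyset}=\sum_{v\ne\emptyset}M_{\emptyset v}$ is positive by (6). The right side of (4) is now known, and $M$ is positive definite by (5). Lemma 2 applies. □

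The same principle holds in the discrete time of [1]. Let $P$ be an upper triangular transition matrix with positive self-loops and all states reachable. Suppose that the age equals $t\ge0$ with probability $\alpha(1-\alpha)^t$, and that two lineages merge with probability $\beta$ per generation, where $\alpha,\beta\in(0,1)$ are known. Conditioning on the last generation gives
$$\frac{M-\alpha\Delta(e)}{1-\alpha}=P^\top\big[(1-\beta)M+\beta\Delta(D)\big]P.$$
The bracket is positive definite. If $U_1$ is its Cholesky factor and $U_2$ is that of the left side, uniqueness of the factorization gives $P=U_1^{-1}U_2$.

#### Finite Cohorts

Given pairs from $N$ tumors, let $\widehat M$ be their symmetrized empirical distribution, with marginal $\widehat D$. Let $\widehat Q$ be the upper triangular solution of (4) with $\widehat M,\widehat D$ in place of $M,D$. To obtain a generator $\widehat Q^+$, keep the positive entries with $u\subsetneq v$, discard the other off-diagonal entries, and adjust the diagonal. If $\widehat M$ is not positive definite, the output is arbitrary.

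**Theorem 2.** *Assume (TURN) with $\beta$ known, and consider progression chains on $\mathcal S$ with exit rates at most $\Lambda$.*

*(a) Let $0<\varepsilon\le1$ and $D_{\min}=\min_uD_u$. Then $\mathrm{TV}(Q,\widehat Q^+)\le\varepsilon$ with probability at least $0.9$ whenever*
$$N\ge\frac{640\,\beta^2}{\kappa^5}\cdot\frac{n}{D_{\min}\,\varepsilon^2}.$$

*(b) If $\beta\ge3+6\Lambda$, any two such chains satisfy $\mathrm{TV}(Q,Q')\le3\beta\,\|M-M'\|_1$.*

*Proof.* (a) Put $X=\widehat Q-Q$ and $H=\widehat M-M$. Subtracting the two instances of (4) gives
$$X^\top\widehat M+\widehat MX=(1+\beta)H-\beta\Delta(\widehat D-D)-Q^\top H-HQ.\tag{7}$$
Let $W=\Delta(D)^{1/2}$ and
$$\xi=\|W^{-1}HW^{-1}\|_F+\|W^{-2}\Delta(\widehat D-D)\|_F.$$
Each entry of $\widehat M$ or $\widehat D$ is an average of $N$ independent variables in $[0,1]$. Its variance is thus at most its mean divided by $N$, and
$$\mathbb E\xi^2\le\frac2N\Big(\sum_{u,v}\frac{M_{uv}}{D_uD_v}+\sum_u\frac1{D_u}\Big)\le\frac{4n}{ND_{\min}}.$$
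By Markov's inequality, with probability at least $0.9$,
$$\xi\le\frac{\varepsilon\kappa^{5/2}}{4\beta}\le\frac\kappa2.$$
On this event, (5) places the eigenvalues of $W^{-1}\widehat MW^{-1}$ in $[\kappa/2,2]$.

Multiply (7) by $W^{-1}$ on both sides. The result is a Lyapunov equation for $\widetilde X=WXW^{-1}$. By Lemma 3, the operator norm of $WQW^{-1}$ is at most $2\Lambda+\frac12$, so the right side has Frobenius norm at most $(\beta+4\Lambda+2)\xi=\beta\xi/\kappa$. Lemma 2 gives $\|\widetilde X\|_F\le4\beta\kappa^{-5/2}\xi\le\varepsilon$.

Passing to $\widehat Q^+$ increases no off-diagonal error. By Lemma 1 and Cauchy–Schwarz,
$$\mathrm{TV}(Q,\widehat Q^+)\le\sum_{u\ne v}\sqrt{D_uD_v}\,|\widetilde X_{uv}|\le\|\widetilde X\|_F\le\varepsilon.$$

(b) Equation (7) also holds with $Q',M',D'$ in place of $\widehat Q,\widehat M,\widehat D$. Its right side $C$ satisfies $\|C\|_1\le(1+2\beta+4\Lambda)\|H\|_1\le3\beta\|H\|_1$. Put $F=\Delta(D')X$ and $J=(\Delta(D')-M')X$, so that
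$$F+F^\top=C+J+J^\top.$$
By (6), $M'_{uu}\ge\beta D'_u/(1+\beta+2\Lambda)\ge\frac34D'_u$. Column $u$ of $\Delta(D')-M'$ therefore has absolute sum $2(D'_u-M'_{uu})\le D'_u/2$, and so $\|J\|_1\le\|F\|_1/2$.

Since $F$ is triangular, $\|F+F^\top\|_1=2\|F\|_1$. Hence $\|F\|_1\le\|C\|_1$, and Lemma 1, with the chains exchanged, completes the proof. □

Part (b) does not involve the number of genotypes, so it also serves structured models with exponentially many states. For example, minimum-distance selection from a finite family $\mathcal F$ of distributions containing the true one has expected $\ell^1$ error $O(\sqrt{\log|\mathcal F|/N})$ [14]. Under the hypotheses of (b), a finite family $\mathcal F$ of chains is thus learned from $O(\beta^2\log|\mathcal F|/\varepsilon^2)$ tumors.

#### Comparison with Other Data

For even $d$, take the genotypes $\emptyset$, $u_i=\{i\}$ and $w_j=\{1,\dots,d,d+j\}$, where $1\le i,j\le d$. Let $\mathcal B_d$ be the family of CPMCs on this set with $q_{\emptyset u}=1/d$ and $q_{uw}\in[\frac1{2d},\frac3{2d}]$. A method *succeeds* on $Q$ if, with probability at least $0.9$, it returns a generator within TV distance $\varepsilon$ of $Q$.

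**Theorem 3.** *Assume (TURN) with $\beta$ known, and let $0<\varepsilon\le1/200$.*

*(a) There is a method that succeeds on all of $\mathcal B_d$ from $O_\beta(d^2/\varepsilon^2)$ pairs.*

*(b) Every method that succeeds on all of $\mathcal B_d$ from independent complete trajectories needs more than $d^2/(130\varepsilon)^2$ of them.*

*(c) For every $Q\in\mathcal B_d$ with all $q_{uw}\in[\frac3{4d},\frac5{4d}]$, there is $Q'\in\mathcal B_d$ such that no method succeeds on both from fewer than $2^d$ unrelated cells. This holds even if each cell is drawn from $D_t$ at an adaptively chosen time $t$.*

*Proof.* (a) The exit rates are at most $3/2$. By (2),
$$D_\emptyset=\tfrac12,\qquad D_u=\frac1{2d(1+\lambda_u)}\ge\frac1{5d},\qquad D_w=\sum_uD_uq_{uw}\ge\frac1{10d}.$$
Apply Theorem 2(a).

(b) Group the $w$'s into pairs and let $\delta=65\varepsilon$. For each $u$ and each pair, choose a sign $s$ and assign the two rates $(1\pm s\delta)/d$. This gives $d^2/2$ signs, and every $\lambda_u$ equals $1$.

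The history $\emptyset\to u\to w$ has probability $q_{uw}/(4d)$. Given the history, the law of the times does not depend on the signs. Two chains differing in $m$ signs are therefore at TV distance $m\delta/(2d^2)$. For $m=1$, their Kullback–Leibler divergence is
$$\frac{\delta}{2d^2}\log\frac{1+\delta}{1-\delta}\le\frac{2\delta^2}{d^2}.$$

If $N\le d^2/(4\delta^2)$, Pinsker's inequality bounds the distance between neighboring sample laws by $1/2$. As in Assouad's lemma [15], under uniformly random signs any method then gets each sign wrong with probability at least $1/4$. The expected number of errors is at least $d^2/8$, out of at most $d^2/2$. With probability at least $1/7$, there are thus at least $d^2/16$ errors.

On the other hand, rounding an $\varepsilon$-accurate estimate to the nearest of these chains leaves at most $4\varepsilon d^2/\delta<d^2/16$ errors. The method therefore fails with probability at least $1/7>0.1$ on some chain.

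(c) Consider the polytope of vectors $f\in[-1,1]^d$ such that
$$\sum_uf_u(1-\lambda_u)^j=0\qquad(0\le j<d/2).$$
It contains $0$, and each of its vertices has at least $d/2$ coordinates equal to $\pm1$. Take such a vertex $f$ and a sign vector $(g_w)$ with sum zero. Set $q'_{uw}=q_{uw}+f_ug_w/(4d)$. The exit rates are unchanged, and comparing the histories of length two gives
$$\mathrm{TV}(Q,Q')\ge\tfrac12\sum_{u,w}D_u|q_{uw}-q'_{uw}|\ge\tfrac1{80}>2\varepsilon.$$

The distributions $D_t$ and $D'_t$ differ only on the $w$'s, where
$$D'_t(w)-D_t(w)=\frac{g_w}{4d^2}\int_0^t\big(1-e^{-(t-r)}\big)\sum_uf_ue^{-\lambda_ur}\,dr.$$
Expand $e^{-\lambda_ur}=e^{-r}\sum_j(1-\lambda_u)^jr^j/j!$. The terms with $j<d/2$ cancel, and $|1-\lambda_u|\le1/4$. Hence, for every $t$,
$$\|D'_t-D_t\|_1\le\tfrac14\sum_{j\ge d/2}4^{-j}=2^{-d}/3.$$
Coupling the observations one at a time, experiments with fewer than $2^d$ cells differ in total variation by less than $1/6$. Success on both chains would require at least $0.8$. □

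The obstruction in (c) holds on an open set of chains. It is therefore not an artifact of symmetric examples such as Example 1.

#### Growing Tumors of a Common Age

Hypothesis (GROW) states that $T$ is constant, and we take it as the unit of time. The separation time $\sigma\in[0,1]$ may have any law with $\mathbb E\sigma>0$. For chains of height at most $h$, put
$$\rho=\mathbb E\sigma^{h+2}/\mathbb E\sigma^{h+1}.$$

Fast growth makes $\rho$ small, since most pairs of lineages then separate early. For instance, suppose that all cells divide at times $1/k,2/k,\dots,1$. Then $\Pr[\sigma=j/k]=2^{-j}/(1-2^{-k})$, so $\rho=O_h(1/k)$ and $\mathbb E\sigma\ge1/k$. Both parts of the next theorem apply once $k$ is large enough.

**Theorem 4.** *Assume (GROW) and consider CPMCs of height at most $h$ with exit rates at most $\Lambda$. There are $c,C>0$, depending only on $h$ and $\Lambda$, with the following properties.*

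*(a) If $\rho\le c$, a matrix $\widehat Q$ computed from $M$ alone satisfies $\|\widehat Q-Q\|_\infty\le C\rho$.*

*(b) If $\rho^2\le c\,\mathbb E\sigma$, then $M$ and the law of $\sigma$ determine $Q$ among these chains.*

The constants do not depend on the number of genotypes or on how small the rates are. We have not optimized them, and in the proof they change from line to line.

*Proof. Step 1: estimates.* For real $t$, the entry $P_t(u,v)$ is a sum over the paths $u=u_0\to\dots\to u_l=v$. Each path contributes
$$\Big(\prod_{i<l}q_{u_iu_{i+1}}\Big)\frac{t^l}{l!}\;\mathbb E\exp\Big(-t\sum_i\omega_i\lambda_{u_i}\Big),$$
where $\omega$ is uniform on the simplex. For $0\le r\le s\le1$ we obtain the following bounds, the first two entrywise:
$$|P_{-s}|\le e^{2\Lambda}P_s,\qquad D_{s+r}\le2^hD_s,\qquad\|P_{-s}-I\|_\infty\le Cs.\tag{8}$$

By Cauchy–Schwarz, the ratios $\mathbb E\sigma^{l+1}/\mathbb E\sigma^l$ are nondecreasing in $l$. They therefore lie in $[\mathbb E\sigma,\rho]$ for $0\le l\le h+1$. In particular, the hypothesis of (b) implies $\rho\le c$.

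Put $\nu_u=\mathbb ED_\sigma(u)>0$ and $I_u=\int_0^\sigma D_r(u)\,dr$. Comparing path by path gives
$$\mathbb E[\sigma^jD_\sigma(u)]\le C\rho^j\nu_u\qquad(j=1,2),\tag{9}$$
$$c\,\nu_u\mathbb E\sigma\le\mathbb EI_u\le C\rho\nu_u,\qquad\mathbb E[\sigma I_u]\le C\rho\,\mathbb EI_u.\tag{10}$$

*Step 2: factorization.* Let $B_s=P_{-s}^\top\Delta(D_s)$ and $G=\mathbb E[B_\sigma P_{-\sigma}]$. Then $G$ is symmetric, and (1) reads $M=P_1^\top GP_1$. By (8), both row $u$ and column $u$ of $B_s$ have absolute sum at most $CD_s(u)$.

The matrix $B=\mathbb EB_\sigma$ is lower triangular, with $B_{uu}\ge\nu_u$. Dividing its rows by their diagonal entries gives $I+Y$, where $\|Y\|_\infty\le C$ and $Y^{h+1}=0$. Hence $\|B^{-1}\Delta(\nu)\|_\infty\le C$. By (8) and (9), row $u$ of $G-B$ has absolute sum at most $C\rho\nu_u$. Therefore
$$G=B(I+V),\qquad\|V\|_\infty\le C\rho\le\tfrac14.$$
Since $B$ is lower triangular, this factorization restricts to every leading principal block $G_0$ of $G$. With $\nu$ restricted accordingly,
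$$\|G_0^{-1}\Delta(\nu)\|_\infty\le C.\tag{11}$$

*Step 3: proof of (a).* Every Schur complement of a leading block of $I+V$ is within $2\|V\|_\infty$ of the identity. Gaussian elimination thus gives $I+V=L_0U_0$, with $L_0$ unit lower triangular, $U_0$ upper triangular and $\|U_0-I\|_\infty\le C\rho$.

Now $M=(P_1^\top BL_0)(U_0P_1)$ is a lower–upper factorization. The rows of the Cholesky factor of $M$ are therefore proportional to those of $U_0P_1$. Scaling them to have sum one gives a matrix $\widehat P$ with $\|\widehat P-P_1\|_\infty\le C\rho$.

In a CPMC, an edge $(u,v)$ is the only path between its endpoints. Consequently,
$$P_1(u,u)=e^{-\lambda_u},\qquad P_1(u,v)=q_{uv}\,\varphi_u(\lambda_v),\qquad\varphi_u(\lambda)=\int_0^1e^{-\lambda_u(1-r)-\lambda r}dr.\tag{12}$$
The edges are known from the support of $M$. Define $\widehat Q$ by solving (12) with $\widehat P$ in place of $P_1$. Both $e^{-\lambda_u}$ and $\varphi_u(\lambda_v)$ are at least $e^{-\Lambda}$ and have bounded derivatives in the exit rates. This proves (a).

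*Step 4: equations for the first differing column.* Suppose that $Q\ne Q'$ give the same $M$. They have the same genotypes, hence the same edges. Let $v$ be the first column in which they differ. We have $v\ne\emptyset$, because $D_\emptyset=e^{-\lambda_\emptyset}$.

From now on, vectors and $B_s$ are restricted to the indices $u<v$. The blocks $Q_0$ and $G_0$ on these indices are common to both chains, and so are $D_s$, $B_s$ and $\nu$. Write $q=(q_{uv})_{u<v}$ and $\lambda=\lambda_v$, and define
$$y=P_1(\cdot,v),\qquad z_s=e^{-\lambda}P_{-s}(\cdot,v),\qquad a=\mathbb E[B_\sigma z_\sigma],\qquad\gamma=e^{-2\lambda}G_{vv}.$$
Primes denote the same objects for $Q'$. Expanding $M=P_1^\top GP_1$ gives
$$M(\cdot,v)=e^{Q_0^\top}(G_0y+a),\qquad M_{vv}=(G_0y+a)^\top G_0^{-1}(G_0y+a)+\gamma-a^\top G_0^{-1}a.$$
Equality of the pair distributions thus implies
$$G_0(y'-y)=a-a',\qquad\gamma-\gamma'=(y'-y)^\top(a+a').\tag{13}$$

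*Step 5: bounding the differences.* Put
$$\|f\|_\nu=\sum_u\nu_u|f_u|,\qquad\theta=|\lambda-\lambda'|,\qquad p=|q-q'|+\theta q,\qquad\eta=\|p\|_\nu.$$
Since $z_s=-\int_0^se^{-rQ_0}q\,e^{-\lambda(1-s+r)}dr$, estimate (8) gives $|z_s-z'_s|\le C\int_0^se^{rQ_0}p\,dr$ entrywise. Using (8) again,
$$\sum_uD_s(u)|z_s(u)-z'_s(u)|\le Cs\sum_uD_s(u)p_u.\tag{14}$$
The column sums of $B_s$ and (9) now give $\|a-a'\|_1\le C\rho\eta$. By (11), the symmetry of $G_0$, and (13),
$$\|y'-y\|_\nu\le C\rho\eta.\tag{15}$$
The entries of $z_s$ and $z'_s$ are at most $Cs$ in absolute value. The row sums of $B_s$ then give $|a_u|+|a'_u|\le C\rho\nu_u$. By (13) and (15), $|\gamma-\gamma'|\le C\rho^2\eta$.

Next, $D_s(v)=\sum_uq_u\int_0^sD_r(u)e^{-\lambda(s-r)}dr$. It follows that
$$\gamma=\sum_uq_uk_u(\lambda)+\mathbb E\sum_uD_\sigma(u)z_\sigma(u)^2,\qquad k_u(\lambda)=\mathbb E\int_0^\sigma D_r(u)e^{-\lambda(2-\sigma-r)}dr.$$
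By (14) and (9), the second term of $\gamma$ differs between the chains by at most $C\rho^2\eta$. Hence
$$\Big|\sum_uq_uk_u(\lambda)-\sum_uq'_uk_u(\lambda')\Big|\le C\rho^2\eta.\tag{16}$$

*Step 6: proof of (b).* Both $q$ and $q'$ are supported on the predecessors of $v$, where $q_u=y_u/\varphi_u(\lambda)$ by (12). So (15) gives $\|q-q'\|_\nu\le C\rho\eta+C\theta\|q\|_\nu$. For small $\rho$, this implies
$$\eta\le C\theta\|q\|_\nu.\tag{17}$$

Let $\psi_u=k_u/\varphi_u$. On $[0,\Lambda]$, estimate (10) gives $c\nu_u\mathbb E\sigma\le\psi_u\le C\rho\nu_u$. It also shows that the logarithmic derivative of $k_u$ is at most $-2+C\rho$. That of $\varphi_u$ is at least $-1$. Thus every $\psi_u$ is decreasing, with logarithmic derivative at most $-1/2$.

Summing over the predecessors of $v$, we obtain
$$c\,\theta\|q\|_\nu\,\mathbb E\sigma\le\Big|\sum_uy_u\big(\psi_u(\lambda)-\psi_u(\lambda')\big)\Big|\le C\rho^2\eta\le C\rho^2\theta\|q\|_\nu.$$
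The first inequality holds because all the summands have the same sign. The second follows from (15) and (16), and the third from (17).

Since $v$ is reachable, $\|q\|_\nu>0$. If $\rho^2/\mathbb E\sigma$ is small enough, we conclude that $\theta=0$. Then (17) gives $q=q'$, contradicting the choice of $v$. □

#### Growth under Selection

Hypothesis (SEL) states that the row vector $Z$ of cell counts is a branching process started from one normal cell. A cell of genotype $u$ produces an additional cell of genotype $u$ at rate $b_u$, and one of genotype $v\ne u$ at rate $q_{uv}$. It dies at rate $\mu_u$. Put $A_{uu}=b_u-\mu_u$ and $A_{uv}=q_{uv}$.

A tumor of $k\ge1$ cells is diagnosed at rate $g(k)>0$, where $g(k)\to\infty$. Extinct tumors are never seen. At diagnosis we record the size $K$ and the genotypes $X,Y$ of two cells drawn uniformly with replacement. Let $e_X,e_Y$ be the corresponding unit row vectors.

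**Theorem 5.** *Assume (SEL), with $g$ and the death rates known. For every progression chain and all birth rates, the law of $(K,X,Y)$ among diagnosed tumors determines $A$. It is given by (3) with*
$$\Sigma=\mathbb E\Big[\frac{K^2}{g(K)}e_X^\top e_Y\Big],\qquad C=\mathbb E\Big[K^2e_X^\top e_Y-K\Big(1+\frac{2\mu_X}{g(K)}\Big)e_X^\top e_X\Big].$$

*Proof.* Let $\mathcal L$ be the generator of $Z$, let $\tau$ be the time of diagnosis, and write $|z|$ for the size of $z$. We first check integrability. For $F(z)=|z|^3$ we have $\mathcal LF\le C_1F$. Since $g\to\infty$, it follows that $(\mathcal L-g)F\le-\frac12gF+C_2$ for $z\ne0$. The time until diagnosis or extinction has mean at most $1/\min g$.

Apply Dynkin's formula to the process killed at diagnosis and stopped at a finite time or size. It bounds the expectation of $F$ at the stopping time uniformly, and it shows that $\mathbb E\int_0^\tau gF(Z_t)\,dt<\infty$. For a quadratic polynomial $f$ with $f(0)=0$, uniform integrability and dominated convergence let us remove the stopping:
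$$-f(e)=\mathbb E\int_0^\tau(\mathcal L-g)f(Z_t)\,dt.$$
The probability of diagnosis in state $z\ne0$ is $g(|z|)$ times the expected time spent in $z$ before $\tau$. So if also $f(e)=0$, then among diagnosed tumors
$$\mathbb Ef(Z)=\mathbb E[\mathcal Lf(Z)/g(K)].$$

Take $f(z)=z^\top z-\Delta(z)$, which vanishes at $0$ and at $e$. A birth of type $v$ adds $e_v^\top z+z^\top e_v$ to $f$. A death of type $v$ subtracts the same matrix and adds $2e_v^\top e_v$. Therefore
$$\mathcal Lf(z)=A^\top z^\top z+z^\top zA+2\Delta(\mu)\Delta(z).$$
Since $\mathbb E[K^2e_X^\top e_Y\mid Z]=Z^\top Z$ and $\mathbb E[Ke_X\mid Z]=Z$, we obtain $A^\top\Sigma+\Sigma A=C$.

For each $v$, the tumor with one cell of each genotype along a path from $\emptyset$ to $v$ has positive probability at diagnosis. These count vectors form a triangular basis. Hence $\Sigma$ is positive definite, and Lemma 2 applies. □

### All Together

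For a cohort with two error-free genotypes per tumor, we have proved the following.

1. Under (TURN), every irreversible chain is determined by pairs of cells. One cell per tumor does not suffice for any CPMC with a convergence.
2. Under (TURN), with bounded rates, fixed known turnover and genotype frequencies $\Omega(1/n)$, a cohort of $O(n^2/\varepsilon^2)$ tumors suffices. In the worst case, complete trajectories do no better in order, and unrelated cells need exponentially many samples.
3. Under (GROW), CPMCs of bounded height and rates are recovered within $O(\rho)$ for small $\rho$, without knowing the genealogy. They are determined exactly if the law of the separation time is known and $\rho^2/\mathbb E\sigma$ is small.
4. Under (SEL), pairs and tumor sizes determine all mutation and birth rates, given the death rates and the diagnosis hazard.
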